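\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\dd}{{\rm d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{{\cal N}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\renewcommand{\Re}{{\rm Re}\,}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Least-squares fitting with sample variances as error-bars:\\
Bias and the symmetry of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A data point is often the average of $n$ independent, identically distributed repeats, and is weighted in a least-squares fit by the reciprocal of their sample variance. N{\o}rrelykke and Flyvbjerg observed that such a fit is unbiased, in the limit of many data points, exactly when the sample mean and the reciprocal sample variance are uncorrelated. We ask which noise has this property. Assuming that the expectation values defining the fit are finite, we prove that the property holds for all large $n$ if and only if the noise is symmetric.

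For noise with finite variance $\sigma^2$ we also find how small the bias can be: $\limsup n^{-1/2}\ln|{\rm bias}|=-\sigma\xi_0$, where $[-\xi_0,\xi_0]$ is the largest interval on which the characteristic function of the centered noise is real.

Not every $n$ needs to be checked. For finite variance, absence of bias at $n=\lfloor k^r\rfloor$ for all large integers $k$ forces symmetry when $0<r\le2$. This is sharp. For each $r>2$ we construct an asymmetric density with finite variance whose bias is exactly zero at all such $n\ge4$.
\end{abstract}

\maketitle

\section{Introduction}

Error-bars in a least-squares fit are commonly computed from the same $n$ repeats that are averaged to give the data point. N{\o}rrelykke and Flyvbjerg \cite{NF} showed that this multiplies the fitted amplitude of a Brownian power spectrum by $(n-2)/n$. They also gave a general criterion: the bias vanishes exactly when the sample mean is uncorrelated with the reciprocal sample variance. That criterion is a statement about two statistics of $n$ variables. What does it say about the noise?

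Symmetric noise satisfies it, by a classical parity argument \cite{Hogg}. Carroll and Cline \cite{CC} found that fits with these weights are generally inconsistent for asymmetric noise, and the bias caused by estimated weights remains under study \cite{GW}. We know of no result that excludes exceptional asymmetric distributions. An expansion of the bias in $1/n$ cannot exclude them: it needs moments, and it only detects odd moments, all of which can vanish for an asymmetric distribution.

Here we show that there are no exceptions, provided the expectation values defining the fit are finite. Under this proviso, absence of bias for all large $n$ forces symmetry (Result~\ref{res:any}). For finite variance we give the exact upper rate of decay of the bias on the scale $e^{-\sqrt n}$ (Result~\ref{res:rate}). In that case it suffices to test the square numbers $n$, while no higher power will do (Result~\ref{res:sparse}).

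Stronger conditions on the sample mean and variance single out the Gaussian: independence \cite{Geary,Lukacs}, or zero correlation of the sample variance with every power of the mean \cite{SS}. The characterization closest to ours is Jonsson's \cite{Jonsson}. For $n\ge2$ and no atom at zero, he proved that $\la(\sum x_j)^2/\sum x_j^2\ra\ge1$, with equality only for symmetric variables. We borrow the exponential representation of the denominator used for such problems, and with it the function $\la xe^{-tx^2}\ra$ as a measure of asymmetry. In his problem this function enters squared, so nothing cancels. In ours there is no positivity, and centering at the sample mean brings in all derivatives of the function, nonlinearly. Our main step reduces this dependence to a Volterra equation.

The main text derives an integral formula for the bias and draws the conclusions. Three appendices hold the longer proofs.

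\section{Statistical properties of the fitted value}

As in \cite{NF}, brackets denote expectation values and a bar denotes a sample average. Let $y_1,\dots,y_n$ be independent copies of a real random variable $y$, and put
\beq
 S=\sum_{j=1}^n(y_j-\bar y)^2,\qquad s_n^2=\frac{S}{n-1},\qquad
 m_n=\frac{\la\bar y/s_n^2\ra}{\la1/s_n^2\ra}.
\eeq
If a constant is fitted to $N$ independent averages of this kind, with weights $1/s_n^2$, the result converges to $m_n$ as $N\to\infty$, by the law of large numbers. For a general fit-function, the limiting stationarity equations are solved by the curve that equals $m_n$ at each data point, if the model contains that curve \cite{NF}. All our results concern the number $m_n$. When $\mu=\la y\ra$ exists we call $m_n-\mu$ the \emph{bias}. It vanishes exactly when $\bar y$ and $1/s_n^2$ are uncorrelated.

We assume throughout that the fitted value exists, in the sense that
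\beq\label{eq:assume}
 \la(1+|\bar y|)/s_n^2\ra<\infty\quad\mbox{for some }n=n_0\ge2 .
\eeq
This excludes atoms, which make $s_n=0$ with positive probability.

Fix a number $c$, write $x=y-c$, and define
\beq
 U(t,z)=\la e^{-(\sqrt t\,x-z)^2}\ra,\qquad t>0,\ z\in\mathbb R .
\eeq
Since $\sum_j(\sqrt t\,x_j-z)^2=tS+n(z-\sqrt t\,\bar x)^2$, integration over $z$ and then $t$ gives
\beq\label{eq:IJ}
 I_n\equiv\iint U^n\,\dd z\,\dd t=\sqrt{\frac\pi n}\,\la1/S\ra,\qquad
 J_n\equiv\iint\frac{z}{\sqrt t}\,U^n\,\dd z\,\dd t=\sqrt{\frac\pi n}\,\la\bar x/S\ra .
\eeq
With $|z|$ in place of $z$, the second integral lies between $\sqrt{\pi/n}\,\la|\bar x|/S\ra$ and a constant times $\la|\bar x|/S+S^{-1/2}\ra$. So Eq.~(\ref{eq:assume}) is equivalent to absolute convergence of both integrals. As $U\le1$, it then holds for all $n\ge n_0$, and
\beq
 m_n-c=J_n/I_n .
\eeq
A bounded density with finite mean satisfies Eq.~(\ref{eq:assume}) with $n_0=4$. Indeed, in that case $U\le\min(1,Ct^{-1/2})$ and $\int(1+|z|t^{-1/2})U\,\dd z\le C(1+t^{-1/2})$. Here and below, $C$ denotes constants that may change from line to line.

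For large $n$ the integrals concentrate near $(t,z)=(0,0)$. First,
\beq\label{eq:pair}
 U(t,z)^2\le\la e^{-t(x_1-x_2)^2/2}\ra,
\eeq
and the right-hand side is less than one and decreasing in $t$. Second, for $|z|\ge z_0$ we have $U\le{\rm Prob}(\sqrt t|x|>z_0/2)+e^{-z_0^2/4}$, which stays away from one for small $t$. Hence \emph{$U$ is bounded away from one outside any neighborhood of the origin.}

We measure asymmetry about $c$ by the functions
\beq
 \phi(\xi)=\la\sin\xi x\ra,\qquad\psi(t)=\la xe^{-tx^2}\ra,\qquad
 \Psi(\tau)=\int_0^\tau|\psi(t)|\,\dd t .
\eeq
The variable $y$ is symmetric about $c$ if and only if $\phi\equiv0$. The Fourier representation of $xe^{-tx^2}$ gives
\beq\label{eq:psiphi}
 \psi(t)=\frac{1}{\sqrt\pi\,t^{3/2}}\int_0^\infty\phi(2\sqrt r)\,e^{-r/t}\,\dd r .
\eeq

\section{The bias as a Laplace transform}

\subsection{Level sets}
\label{sec:level}

Let $A(\eps)$ be the integral of $z/\sqrt t$ over the set where $U>e^{-\eps}$. Then $|A(\eps)|\le Ce^{n_0\eps}$, and
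\beq\label{eq:JA}
 J_n=n\int_0^\infty e^{-n\eps}A(\eps)\,\dd\eps,\qquad n>n_0 .
\eeq
To compute $A$ for small $\eps$, we bring $-\ln U$ to quadratic form in $z$.

Consider the Banach algebra of power series $G(z)=\sum G_iz^i$ with norm $\|G\|=\sum|G_i|5^i$. Let $\delta$ be a small absolute constant, let $\|G-1\|<2\delta$, and put $g=z^2-\ln G$. On $|z|\le4$ we have $g'=2z+O(\delta)$ and $g''=2+O(\delta)$. By Rouch\'e's theorem, $g$ has a single critical point $z_*=O(\delta)$ there, and
\beq
 g(z)=g(z_*)+w^2,\qquad w=(z-z_*)[1+O(\delta)],
\eeq
with $w$ analytic in $z$. The inverse function $z=Z(w)$ is analytic on $|w|\le1$, where $|Z|\le2$. Let $d_k(G)$ be the coefficient of $w^{2k+1}$ in $Z(w)^2$. Then $|d_k|\le4$. Since $z_*$ and $Z(w)$ are given by contour integrals, they and $d_k$ depend analytically on $G$.

We apply this to
\beq
 G^{(t)}(z)=e^{z^2}U(t,z)=\la e^{-tx^2+2\sqrt t\,xz}\ra .
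\eeq
This is analytic in $t$ for $\Re t>0$. In a sector $|\arg t|\le\theta<\pi/2$, the exponential inside the brackets is bounded by $e^{|z|^2/\cos\theta}$. By dominated convergence on $|z|\le6$, we get $\|G^{(t)}-1\|\to0$ as $t\to0$ in the sector. So for small $t$ in the sector,
\beq
 a(t)=-\ln U(t,z_*(t)),\qquad D_k(t)=t^{-1/2}d_k(G^{(t)})
\eeq
are analytic, and $a(t)\to0$, $z_*(t)\to0$ as $t\to0$.

Write $E=e^{-(\sqrt t\,x-z_*)^2}$. The equation for the critical point is $z_*/\sqrt t=\la xE\ra/\la E\ra$. Therefore
\beq\label{eq:aprime}
 a'(t)=\frac{\la x^2E\ra}{\la E\ra}-\frac{\la xE\ra^2}{\la E\ra^2}.
\eeq
For real $t$ this is a variance, so $a'>0$. Denote the inverse function of $a$ by $\tau(\eps)$.

For $\eps\le\eps_0$, with $\eps_0$ small, the set $U>e^{-\eps}$ lies close to the origin. It is therefore the set $0<t<\tau(\eps)$, $w^2<\eps-a(t)$. Integration over $z$ picks out the odd part of $Z^2$:
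\beq
 A(\eps)=\sum_{k\ge0}\int_0^{\tau(\eps)}D_k(t)\,[\eps-a(t)]^{k+1/2}\,\dd t .
\eeq
By Euler's beta integral this can be written
\beq\label{eq:AQ}
 A(\eps)=\frac1{\Gamma(3/2)}\int_0^\eps(\eps-\eta)^{1/2}Q(\eta)\,\dd\eta,
\eeq
where, with $\tau=\tau(\eps)$,
\beq\label{eq:Q}
 Q(\eps)=\Gamma(3/2)\frac{D_0(\tau)}{a'(\tau)}
 +\sum_{k\ge1}\frac{\Gamma(k+3/2)}{(k-1)!}\int_0^\tau D_k(t)\,[\eps-a(t)]^{k-1}\,\dd t .
\eeq
The bound $|D_k|\le4t^{-1/2}$ makes all sums absolutely convergent and $Q$ integrable on $(0,\eps_0)$. Extend $Q$ by zero beyond $\eps_0$ and insert the right-hand side of Eq.~(\ref{eq:AQ}) in Eq.~(\ref{eq:JA}). This changes $A$ only for $\eps>\eps_0$, so
\beq\label{eq:JQ}
 J_n=\frac1{\sqrt n}\int_0^{\eps_0}e^{-n\eps}Q(\eps)\,\dd\eps+O(e^{-n\eps_0}).
\eeq

\subsection{A Volterra equation for the asymmetry}

The function $Q$ is a complicated functional of the noise, but near zero it is little more than $\psi$ in a new variable.

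\begin{lemma}\label{lem:volterra}
For small $\tau>0$,
\beq\label{eq:volterra}
 a'(\tau)\,Q(a(\tau))=q(\tau)\psi(\tau)+a'(\tau)\int_0^\tau K(\tau,t)\psi(t)\,\dd t,
\eeq
where $K$ is bounded and $q(\tau)\to\sqrt\pi$ as $\tau\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:volterra}. The equation is exact and needs no moments; $q$ and $K$ depend on the distribution. The modulus of the last term has integral at most $Ca(\tau)\Psi(\tau)$ over $(0,\tau)$. Consequently,
\beq\label{eq:key}
 \int_0^{a(\tau)}|Q(\eps)|\,\dd\eps=[\sqrt\pi+o(1)]\,\Psi(\tau),\qquad\tau\to0 .
\eeq

\subsection{Finite variance}
\label{sec:finite}

Suppose $y$ has finite variance $\sigma^2$. Dominated convergence in Eq.~(\ref{eq:aprime}) gives $a'(t)\to\sigma^2$ as $t\to0$ in every sector $|\arg t|\le\theta<\pi/2$. We use this twice.

First, up to an exponentially small error, $I_n$ is the integral of $e^{-na(t)-nw^2}\partial_wZ$ over small $t$ and $|w|\le1$. Since $\partial_wZ\to1$ as $t\to0$,
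\beq\label{eq:In}
 I_n\sim\sqrt{\frac\pi n}\,\frac1{n\sigma^2}.
\eeq

Second, $a$ is one-to-one near the tip of each such sector, and $a(t)\sim\sigma^2t$. So $\tau(\eps)$ continues analytically to the tip of each narrower sector. Integrating along straight lines in Eq.~(\ref{eq:Q}), we see that $Q$ has the analyticity required by the next lemma, which is proved in Appendix~\ref{app:tauber}.

We call an infinite set $\cN=\{n_1<n_2<\cdots\}$ of positive integers \emph{square-dense} if the differences $\sqrt{n_{k+1}}-\sqrt{n_k}$ are bounded.

\begin{lemma}\label{lem:tauber}
Let $Q$ be integrable on $(0,\eps_0)$. Suppose that, for each $\theta<\pi/2$, it is analytic and $O(|\eps|^{-1/2})$ for sufficiently small $\eps$ with $|\arg\eps|\le\theta$. Let $\beta>0$. If $\int_0^{\eps_0}e^{-n\eps}Q\,\dd\eps=O(e^{-\beta\sqrt n})$ on a square-dense set of $n$, then $Q(\eps)=O(e^{-b^2/4\eps})$ as $\eps\to0^+$, for every $0<b<\beta$.
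\end{lemma}

\section{Which noise is unbiased?}

\subsection{Results for arbitrary noise}

\begin{result}\label{res:any}
Assume Eq.~(\ref{eq:assume}), and let $\cN$ be a set of integers $n\ge n_0$ with $\sum_{\cN}1/n=\infty$. Then $m_n=c$ for all $n\in\cN$ if and only if $y$ is symmetric about $c$. In particular, if $y$ has a mean, then $\bar y$ and $1/s_n^2$ are uncorrelated for all $n\in\cN$ if and only if $y$ is symmetric.
\end{result}

\emph{Proof.} If $y$ is symmetric about $c$, then $U$ is even in $z$ and $J_n=0$.

Conversely, suppose $J_n=0$ on $\cN$. The Laplace transform of $A$ is bounded and analytic in a right half-plane. By Eq.~(\ref{eq:JA}) its zeros violate the Blaschke condition, so it vanishes, as in the usual proof of M\"untz's theorem. Hence $A=0$ almost everywhere. The fractional integral in Eq.~(\ref{eq:AQ}) is injective, so $Q=0$ almost everywhere on $(0,\eps_0)$. By Eq.~(\ref{eq:key}), $\psi$ vanishes near zero. Being analytic, it vanishes for all $t>0$, and Eq.~(\ref{eq:psiphi}) gives $\phi\equiv0$. $\square$

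\subsection{Results for noise with finite variance}

From here on, $c=\mu$. Define
\beq
 \xi_0=\inf\{\xi>0:\ \la\sin\xi(y-\mu)\ra\ne0\},
\eeq
so that $\xi_0=\infty$ exactly when $y$ is symmetric.

\begin{result}\label{res:rate}
Assume Eq.~(\ref{eq:assume}) and $\sigma^2<\infty$. For every square-dense set $\cN$, including the set of all $n\ge n_0$,
\beq\label{eq:rate}
 \limsup_{n\to\infty,\ n\in\cN}\frac{\ln|m_n-\mu|}{\sqrt n}=-\sigma\xi_0 ,
\eeq
with $\ln0=-\infty$. In particular, $y$ is symmetric if its bias is $O(e^{-\beta\sqrt n})$ on $\cN$ for every $\beta$.
\end{result}

\emph{Proof.} By Eq.~(\ref{eq:In}) we may replace $m_n-\mu$ by $J_n$. The symmetric case is trivial, so let $\xi_0<\infty$.

\emph{Upper bound.} The sequence $J_n$ is bounded, which settles the case $\xi_0=0$. Otherwise, Eq.~(\ref{eq:psiphi}) gives $|\psi(t)|\le(\pi t)^{-1/2}e^{-\xi_0^2/4t}$. Let $0<b<\sigma\xi_0$. From Eq.~(\ref{eq:key}) and $a(\tau)\sim\sigma^2\tau$ we get $\int_0^\eps|Q|=O(e^{-b^2/4\eps})$. Integrate by parts in Eq.~(\ref{eq:JQ}) and use $n\eps+b^2/4\eps\ge b\sqrt n$. This gives $J_n=O(\sqrt n\,e^{-b\sqrt n})$.

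\emph{Lower bound.} Suppose the left-hand side of Eq.~(\ref{eq:rate}) is less than $-\beta<0$. Then Eq.~(\ref{eq:JQ}), Lemma~\ref{lem:tauber} and Eq.~(\ref{eq:key}) give $\Psi(\tau)=O(e^{-r_0/\tau})$ for every $r_0<\beta^2/4\sigma^2$. By Eq.~(\ref{eq:psiphi}),
\beq
 \int_0^\infty\phi(2\sqrt r)\,\frac{1-e^{-r}}{r}\,e^{-sr}\,\dd r
 =\sqrt\pi\int_{1/(s+1)}^{1/s}\frac{\psi(t)}{\sqrt t}\,\dd t ,
\eeq
so the left-hand side is $O(e^{-r_0s})$ for every such $r_0$. We now use a standard fact, to which we refer as the support theorem: if an absolutely convergent Laplace transform is $O(e^{-r_0s})$ as $s\to+\infty$, the transformed function vanishes almost everywhere on $(0,r_0)$. Thus $\phi(\xi)=0$ for $0<\xi<\beta/\sigma$, i.e., $\beta\le\sigma\xi_0$. $\square$

Sparser sets of $n$ can miss the asymmetry altogether. The following is proved in Appendix~\ref{app:sparse}.

\begin{result}\label{res:sparse}
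Let $4\le n_1<n_2<\cdots$ be integers with
\beq
 \sum_k n_k^{-1/2}<\infty,\qquad\inf_k(\sqrt{n_{k+1}}-\sqrt{n_k})>0 .
\eeq
There is an asymmetric distribution with a smooth, positive, bounded density, mean zero, variance one, and finite tenth moment, such that $m_{n_k}=0$ for every $k$.
\end{result}

The numbers $\lfloor k^r\rfloor$ form a square-dense set for $0<r\le2$. For $r>2$, those that are at least 4 satisfy the conditions of Result~\ref{res:sparse}. So, \emph{among distributions with finite variance that satisfy Eq.~(\ref{eq:assume}), absence of bias at all large $n$ of the form $\lfloor k^r\rfloor$ forces symmetry if and only if $r\le2$.}

\subsection{Results for noise with higher moments}

Lemma~\ref{lem:volterra} also gives the leading term of the expansion in $1/n$. Write $\mu_i=\la(y-\mu)^i\ra$. The case $k=1$ below is the familiar skewness term.

\begin{result}\label{res:moments}
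(a) Assume Eq.~(\ref{eq:assume}). If $k\ge1$, $\la|y|^{2k+1}\ra<\infty$, and $\mu_i=0$ for all odd $i<2k+1$, then
\beq\label{eq:moments}
 m_n-\mu=\frac{(-1)^k\mu_{2k+1}}{(n\sigma^2)^k}+o(n^{-k}).
\eeq
(b) A distribution that satisfies Eq.~(\ref{eq:assume}), is determined by its moments, and is unbiased for infinitely many $n$, is symmetric.
(c) For any finite set of integers $n\ge4$, some asymmetric bounded density on $[-1,1]$ is unbiased at all of them.
\end{result}

\emph{Proof.} (a) Here $\psi(t)=\mu_{2k+1}(-t)^k/k!+o(t^k)$. So Eq.~(\ref{eq:volterra}) gives
$Q(\eps)=\sqrt\pi\,\sigma^{-2}\mu_{2k+1}(-\eps/\sigma^2)^k/k!+o(\eps^k)$.
Insert this in Eq.~(\ref{eq:JQ}) and divide by Eq.~(\ref{eq:In}).

(b) By (a) and induction, all odd central moments vanish. So $x$ and $-x$ have the same moments, hence the same distribution.

(c) Let the set have $k$ elements. Add to the uniform density a combination of the Legendre polynomials $P_3,P_5,\dots,P_{2k+3}$, with coefficient vector on a small sphere in $\mathbb R^{k+1}$. The result is an asymmetric density with mean zero. The $k$ numbers $J_n$ are odd, continuous functions of the coefficients. By the Borsuk--Ulam theorem they vanish simultaneously somewhere on the sphere. $\square$

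\subsection{Results for power spectra}

The power-spectral values in \cite{NF} are exponentially distributed, so $\sigma=\mu$ and $\mu_3=2\mu^3$. Equation~(\ref{eq:moments}) then gives the relative bias $-2/n$ to leading order, in agreement with the value found there.

Could differently distributed spectral values avoid the bias? A non-negative variable that is symmetric about $\mu$ never exceeds $2\mu$. Result~\ref{res:any} therefore shows that, under Eq.~(\ref{eq:assume}), \emph{a spectral value that can exceed twice its mean is fitted with bias for every $n\ge n_0$ outside a set with $\sum1/n<\infty$.}

Reference~\cite{NF} ascribes the bias to the correlation between mean and variance, and not to skewness. For weights computed from sample variances, and with all $n$ considered together, the two explanations coincide if skewness is taken to mean asymmetry of any kind. Our results do not concern the weights computed from experimental averages or theoretical values in \cite{NF}. Those can cause bias also for symmetric noise.

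\section{Summary and Conclusion}

The following statements concern independent, identically distributed repeats, weights $1/s_n^2$, and the limit of many data points, under the integrability condition in Eq.~(\ref{eq:assume}).
\begin{enumerate}
\item The fitted value is the same for all large $n$ exactly when the noise is symmetric. No moments are needed, and any set of $n$ with $\sum1/n=\infty$ suffices.
\item For finite variance, the bias has the upper rate of decay given in Eq.~(\ref{eq:rate}). That rate is set by the first frequency at which the characteristic function ceases to be real.
\item For finite variance, the squares suffice to detect asymmetry, and the numbers $\lfloor k^r\rfloor$ with $r>2$ do not.
\item For noise determined by its moments, every infinite set of $n$ suffices, and no finite set of $n\ge4$ does.
\item We have not decided the sets of $n$ covered by none of Results~\ref{res:any}--\ref{res:sparse}, nor whether the condition $\sum1/n=\infty$ is sharp when the variance is infinite.
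\end{enumerate}

\appendix

\section{Proof of the Volterra equation}
\label{app:volterra}

We work in the sector $|\arg t|\le\pi/4$, $0<|t|<t_0$, with $t_0$ so small that $\|G^{(t)}-1\|<\delta$ and $|a(t)|\le1/12$ there.

\subsection{The coefficient $D_k$ needs only $k$ derivatives of $\psi$}

Suppose $G_1=G_3=\dots=G_{2k+1}=0$. Then $g$ is even up to $O(z^{2k+3})$, and $z_*=0$. So $w$ is odd up to $O(z^{2k+2})$, and $Z$ is odd up to $O(w^{2k+2})$. Hence $Z^2$ is even up to $O(w^{2k+3})$, and $d_k(G)=0$.

For general $G$ with $\|G-1\|<\delta$, put $P=\sum_{j\le k}G_{2j+1}z^{2j+1}$. By the choice of norm, $\|G-rP-1\|<\delta$ for $0\le r\le1$. Since $d_k(G-P)=0$,
\beq
 d_k(G)=\sum_{j=0}^kG_{2j+1}\int_0^1\frac{\partial d_k}{\partial G_{2j+1}}(G-rP)\,\dd r .
\eeq
Cauchy's estimate bounds the partial derivative by $4\cdot5^{2j+1}/\delta$. Also,
\beq
 G^{(t)}_{2j+1}=(-1)^j\frac{(2\sqrt t)^{2j+1}}{(2j+1)!}\,\psi^{(j)}(t).
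\eeq
It follows that
\beq\label{eq:ideal}
 D_k(t)=\sum_{j=0}^ke_{kj}(t)\,\frac{t^j\psi^{(j)}(t)}{j!},\qquad
 |e_{kj}(t)|\le\frac4\delta\,\frac{10^{2j+1}j!}{(2j+1)!}\le C,
\eeq
with $e_{kj}$ analytic in the sector and $C$ independent of $k$ and $j$.

For $G=1+\eta z$ we have $z_*=\eta/2+O(\eta^2)$ and $d_0=2z_*Z'(0)=\eta+O(\eta^2)$. Hence $e_{00}(t)\to2$ as $t\to0$.

\subsection{Integration by parts}

Fix a real $\tau<t_0/2$. For $k\ge1$ and $j\le k$, put
\beq
 B_{kj}(t)=e_{kj}(t)\,t^j\,[a(\tau)-a(t)]^{k-1}.
\eeq
Insert Eq.~(\ref{eq:ideal}) in Eq.~(\ref{eq:Q}), and integrate each term $\int_0^\tau B_{kj}\psi^{(j)}\dd t/j!$ by parts $j$ times.

There are no boundary terms at $t=0$. Indeed, $|\psi|\le C|t|^{-1/2}$ in the sector, so Cauchy's estimates give $\psi^{(i)}=O(t^{-1/2-i})$ and $B_{kj}^{(i)}=O(t^{j-i})$. Each boundary term is thus $O(t^{1/2})$.

At $t=\tau$ the function $B_{kj}$ has a zero of order at least $k-1$, so only $j=k$ leaves a boundary term. We arrive at Eq.~(\ref{eq:volterra}) with
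\beq
 q(\tau)=\sum_{k\ge0}\frac{\Gamma(k+3/2)}{k!}\,e_{kk}(\tau)\,[\tau a'(\tau)]^k,\qquad
 K(\tau,t)=\sum_{k\ge1}\frac{\Gamma(k+3/2)}{(k-1)!}\sum_{j=0}^k\frac{(-1)^j}{j!}B_{kj}^{(j)}(t).
\eeq
Cauchy's estimate on the disc with center $t$ and radius $t/2$ gives $|B_{kj}^{(j)}(t)|/j!\le C\,3^j6^{1-k}$. So the series for $K$ converges uniformly and is bounded. The same estimate applied to $a$ gives $|\tau a'(\tau)|\le1/6$ and $\tau a'(\tau)\to0$. Hence $q(\tau)\to2\Gamma(3/2)=\sqrt\pi$. This proves Lemma~\ref{lem:volterra}.

\section{From decay in $n$ to decay in $\eps$}
\label{app:tauber}

This appendix proves Lemma~\ref{lem:tauber}. We use the following theorem of V.~Bernstein \cite{Levinson,Boas}. Let $F$ be analytic and of exponential type in $|\arg\lambda|\le\alpha<\pi/2$, with indicator $h(\vartheta)=\limsup_{r\to\infty}r^{-1}\ln|F(re^{i\vartheta})|$ and $h(0)$ finite. Let $\lambda_k>0$ satisfy $\inf(\lambda_{k+1}-\lambda_k)>0$ and $k/\lambda_k\to D$. If $h(\vartheta)\le h(0)\cos\vartheta+B|\sin\vartheta|$ in the sector, with $B<\pi D$, then $\limsup\lambda_k^{-1}\ln|F(\lambda_k)|=h(0)$.

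Let $\ell$ exceed all gaps between the numbers $\sqrt n$ in the given set. For each large $k$, choose one of these numbers, $\lambda_k$, in $[2k\ell,(2k+1)\ell]$. This sequence is separated and has $D=1/(2\ell)$. Given $b<\beta$, choose $\alpha\in(\pi/4,\pi/2)$ so close to $\pi/2$ that
\beq
 \beta\cot\alpha<\pi D,\qquad\beta(1-\cot\alpha)>b .
\eeq
Then choose $\theta$ and $\theta'$ with $2\alpha-\pi/2<\theta<\theta'<\pi/2$.

\emph{Step 1: extension to an infinite sector.} We use the Cauchy--Heine device \cite{Balser}. For small $\eps_1$, put
\beq
 R(\eps)=\frac{e^{-\beta^2/4\eps}}{2\pi i}\int\frac{Q(\eta)\,e^{\beta^2/4\eta}}{\eta-\eps}\,\dd\eta ,
\eeq
integrated counterclockwise over the arc $|\eta|=\eps_1$, $|\arg\eta|\le\theta'$. The function $R$ jumps by $Q$ across the arc. So the function $Q_1$, defined as $Q-R$ for $|\eps|<\eps_1$ and as $-R$ for $|\eps|>\eps_1$, is analytic in the whole sector $|\arg\eps|\le\theta$. There it is $O(1+|\eps|^{-1/2})$. For small real $\eps$ we have $Q-Q_1=O(e^{-\beta^2/4\eps})$.

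Hence it suffices to prove the bound for $Q_1$. Its Laplace transform $L(\nu)=\int_0^\infty e^{-\nu\eps}Q_1\dd\eps$ satisfies $L(\lambda_k^2)=O(e^{-\beta\lambda_k})$, because $n\eps+\beta^2/4\eps\ge\beta\sqrt n$. By rotating the ray of integration we continue $L$ to $|\arg\nu|\le2\alpha$, with $|L|\le C(|\nu|^{-1}+|\nu|^{-1/2})$. Thus
\beq
 F(\lambda)=\lambda^2L(\lambda^2)/(1+\lambda)
\eeq
is bounded and analytic for $|\arg\lambda|\le\alpha$, $\lambda\ne0$.

\emph{Step 2: decay between the points $\lambda_k$.} Suppose that $h(0)>-\beta$. Since $h\le0$, trigonometric convexity of the indicator gives
\beq
 h(\vartheta)\le h(0)\frac{\sin(\alpha-|\vartheta|)}{\sin\alpha}
 \le h(0)\cos\vartheta+\beta\cot\alpha\,|\sin\vartheta| .
\eeq
Bernstein's theorem then gives $h(0)\le-\beta$, a contradiction. So $F=O(e^{-\beta_1\lambda})$ on the positive axis for every $0<\beta_1<\beta$. By the Phragm\'en--Lindel\"of principle in each half of the sector,
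\beq
 |F(re^{i\vartheta})|\le C\exp[-\beta_1r\sin(\alpha-|\vartheta|)/\sin\alpha].
\eeq
For $|\vartheta|\le\pi/4$ the exponent is at most $-\beta_1(1-\cot\alpha)r\cos\vartheta$. Taking $\beta_1$ close to $\beta$, we find $b_1>b$ such that $|L(\nu)|\le Ce^{-b_1\Re\sqrt\nu}$ for $\Re\nu\ge1$.

\emph{Step 3: inversion.} Invert the Laplace transform on the line $\Re\nu=b^2/4\eps^2$. On this line $\Re\sqrt\nu\ge b/2\eps$ and $\Re\sqrt\nu\ge\sqrt{|\nu|/2}$. Therefore
\beq
 |Q_1(\eps)|\le Ce^{b^2/4\eps-b^2/2\eps}\int e^{-(b_1-b)\sqrt{|\nu|/2}}\,|\dd\nu|\le Ce^{-b^2/4\eps}.
\eeq

\section{Asymmetric noise with no bias on a sparse set}
\label{app:sparse}

This appendix proves Result~\ref{res:sparse}. We perturb a symmetric density so that $J_n$ is proportional to a prescribed Laplace transform at $\sqrt n$, up to an exponentially small error. We then remove the error by a fixed-point argument. Throughout, $c=0$, $\lambda=\sqrt n$ and $\lambda_k=\sqrt{n_k}$, and a tilde denotes the Laplace transform.

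\subsection{The family of densities}

Let $p_0\propto(1+x^2/9)^{-6}$. This density has variance one and finite tenth moment. For real $\gamma$ in the Sobolev space $H^{12}(\mathbb R)$, supported in $[1,2]$, put
\beq
 p(x)=p_0(x)+\int\gamma(\xi)\sin(\xi x)\,\dd\xi .
\eeq
Twelve integrations by parts bound the added term by $C\|\gamma\|p_0(x)$. So for small $\|\gamma\|$, $p$ is a smooth density with $p_0/2\le p\le3p_0/2$. It has $\phi(\xi)=\pi\gamma(\xi)$ for $\xi>0$. Hence its mean is zero, its variance is one, and it is asymmetric unless $\gamma=0$.

Split $U=W+V$ into the contributions from the two terms of $p$. Then $W$ is even in $z$, and $V$ is odd:
\beq\label{eq:V}
 V(t,z)=\sqrt{\frac\pi t}\int\gamma(\xi)\sin\frac{\xi z}{\sqrt t}\,e^{-\xi^2/4t}\,\dd\xi,\qquad
 |V|\le C\|\gamma\|\min(W,\ t^{-1/2}e^{-1/4t}).
\eeq
We also have $\iint|z|t^{-1/2}W^4<\infty$. So each $J_n$ with $n\ge4$ is an odd, continuous polynomial in $\gamma$. The right-hand side of Eq.~(\ref{eq:pair}) is at most $1-t+Ct^2$, uniformly for small $\gamma$. Thus, for some $t_1>0$,
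\beq\label{eq:Ubound}
 W+|V|\le e^{-0.49\min(t,t_1)}.
\eeq

\subsection{Reduction to a linear operator}

The linear part of $J_n$ is $\Lambda_n=n\iint zt^{-1/2}W^{n-1}V$. The quadratic part vanishes by parity. So the derivative of $J_n-\Lambda_n$ in a direction $\gamma_1$, with corresponding $V_1$, is at most
\beq
 n^3\iint\frac{|z|}{\sqrt t}(W+|V|)^{n-3}V^2|V_1|
 \le Cn^3\|\gamma_1\|\sup_{t>0}e^{-0.49(n-7)\min(t,t_1)-0.74/t}.
\eeq
Since $2\sqrt{0.49\cdot0.74}>1.2$, this is $O(\lambda^{-1}e^{-1.2\lambda})\|\gamma_1\|$.

In $\Lambda_n$ substitute $t=u/\lambda$ and $z=\sqrt t\,v$. Let $\zeta(u,v)$ be a smooth cut-off with compact support in $u>0$, equal to one for $1/8\le u\le4$, $|v|\le10$. Outside this rectangle, $W^{n-5}|V|\le Ce^{-1.5\lambda}\|\gamma\|$ for large $n$. For $u\le1/8$ this follows from Eq.~(\ref{eq:V}), and for $u\ge4$ from Eq.~(\ref{eq:Ubound}). In the remaining region $|v|\ge10$, and Chebyshev's inequality gives $W\le1-\frac34(1-e^{-64t})\le e^{-32t}$, which suffices.

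Define
\beq\label{eq:L}
 \cL\gamma(\lambda)=\lambda^2\iiint\gamma(\xi)\,\zeta(u,v)\,v\sin(\xi v)\,
 b(\lambda,u,v)\,e^{-\lambda\Phi}\,\dd u\,\dd v\,\dd\xi,
\eeq
where
\beq
 \Phi=u(1+v^2)+\frac{\xi^2}{4u},\qquad
 b=e^{\lambda u(1+v^2)}\left[\int e^{-u(x-v)^2/\lambda}p_0(x)\,\dd x\right]^{\lambda^2-1}.
\eeq
We have shown that, on a fixed small ball and for large $n$, \emph{the difference $\lambda J_n(\gamma)/\sqrt\pi-\cL\gamma(\lambda)$ has Lipschitz constant $O(e^{-1.2\lambda})$ as a function of $\gamma$.}

\subsection{An approximate inverse}

Let $\cH$ be the space of real functions $H$ on $\mathbb R$, locally in $H^{12}$ and supported in $[1,\infty)$, with finite norm $\|H\|=\|e^{-\rho\xi}H^{(12)}\|_{L^2}$. The parameter $\rho\ge1$ will be large. By the Paley--Wiener theorem, multiplying $\tilde H$ by a function that is analytic and bounded in $\Re\lambda\ge\rho$, and real for real $\lambda$, is an operator on $\cH$ with norm at most that bound. In particular, the lower derivatives of $H$ have weighted norms at most $\|H\|$. So multiplication of $H$ by a fixed smooth, compactly supported function is bounded uniformly in $\rho$.

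The amplitude $b$ is analytic in $\Re\lambda\ge\rho$. Expand the integral in $b$ to fourth order in $u/\lambda$. As $\Re(u/\lambda)>0$ and the tenth moment is finite, the remainder is $O(|\lambda|^{-5})$. It follows that
\beq
 b=b_0+b_1/\lambda+b_2/\lambda^2+b_*,\qquad|b_*|\le C|\lambda|^{-3},
\eeq
uniformly on the support of $\zeta$, with smooth real $b_i(u,v)$ and $b_0>0$.

For the terms with $b_i$, use the coordinates $Y_1=\sqrt u-\xi/(2\sqrt u)$ and $Y_2=\sqrt u\,v$. Then $\Phi=\xi+Y_1^2+Y_2^2$, and $v\sin\xi v$ is $Y_2^2$ times a smooth function. Put $r=Y_1^2+Y_2^2$ and integrate over the polar angle. For $1/2\le\xi\le2$ we obtain
\begin{align}
 \lambda^2\iint\zeta\,v\sin(\xi v)\,b_i\,e^{-\lambda\Phi}\,\dd u\,\dd v
 &=\lambda^2e^{-\lambda\xi}\int_0^\infty rP_i(\xi,r)e^{-\lambda r}\,\dd r\nonumber\\
 &=e^{-\lambda\xi}\Big[P_i(\xi,0)+\int_0^\infty\partial_r^2(rP_i)\,e^{-\lambda r}\,\dd r\Big].\label{eq:polar}
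\end{align}
Each $P_i$ has compact support in $r\ge0$. It is smooth there, because the angular average is a smooth even function of $\sqrt r$. Moreover $P_0(\xi,0)>0$, since $\zeta=1$ at the critical point $(u,v)=(\xi/2,0)$.

Choose a smooth $\omega$ with support in $(1/2,2)$, equal to one on $[1,3/2]$. For $H\in\cH$ put $\gamma_H=\omega H/P_0(\cdot,0)$. We claim that
\beq\label{eq:T}
 \cL\gamma_H=\widetilde{\omega H}+\widetilde{TH},\qquad\|T\|_{\cH\to\cH}\le C/\rho .
\eeq
The term $P_0(\xi,0)$ in Eq.~(\ref{eq:polar}) gives $\omega H$. Each integral over $r$ is a superposition of smooth multiplications followed by shifts to the right by $r$. It therefore has norm at most $C\int e^{-\rho r}\dd r=C/\rho$. The terms with $i=1,2$ carry an extra factor $\lambda^{-i}$.

For the term with $b_*$, fix $(u,v)$ and change variable from $\xi$ to $\Phi$. This change is smooth and increasing, and $\Phi\ge\xi$. So the $\xi$-integral is the Laplace transform of an element of $\cH$ with norm at most $C\|H\|$, uniformly in $\rho$. It is multiplied by $\lambda^2b_*$, which is analytic and at most $C/\rho$ in modulus. Integration over $(u,v)$ completes the proof of Eq.~(\ref{eq:T}).

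Now fix $\rho$ so that $\|T\|\le1/2$. Put $\hat H=(1+T)^{-1}H$ and $MH=\gamma_{\hat H}$. Then $\cL MH$ is the Laplace transform of $H-(1-\omega)\hat H$. The last term is supported in $[3/2,\infty)$, so
\beq\label{eq:M}
 \cL MH(\lambda)=\tilde H(\lambda)+O(e^{-1.5\lambda})\|H\|,\qquad\lambda\to+\infty .
\eeq
We draw two conclusions. First, if $H\neq0$ is supported in $[1,1.1]$, then $MH\ne0$, by the support theorem. Second,
\beq\label{eq:Rk}
 \frac{\lambda_k}{\sqrt\pi}J_{n_k}(MH)=\tilde H(\lambda_k)+R_k(H),
\eeq
where $R_k$ is odd and, for large $k$, has Lipschitz constant at most $Ce^{-1.2\lambda_k}$ on a fixed ball $\|H\|\le r_1$.

\subsection{Interpolating functions}

We need functions biorthogonal to the exponentials $e^{-\lambda_k\xi}$. Their construction is classical in M\"untz theory \cite{LK}, and we include it for the sake of the constants.

Choose $k_0$ with $\sum_{k>k_0}1/\lambda_k\le0.01$. Let $\Theta$ be the two-sided Laplace transform of a smooth, even probability density on $[-0.01,0.01]$, and put
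\beq
 \Pi(\lambda)=e^{-1.05\lambda}\,\Theta(\lambda)\prod_{k>k_0}
 \Big(1-\frac{\lambda^2}{\lambda_k^2}\Big)\Big[\frac{\sinh(2\lambda/\lambda_k)}{2\lambda/\lambda_k}\Big]^2 .
\eeq
The entire function $e^{1.05\lambda}\Pi$ has exponential type at most $0.05$. On the imaginary axis $|\Pi|\le|\Theta|$, because $(1+s^2)\sin^2(2s)\le4s^2$ for real $s$. By the Paley--Wiener theorem, each $\lambda^i\Pi(\lambda)$ is the Laplace transform of a smooth real function supported in $[1,1.1]$. The same is true of
\beq
 \tilde H_k(\lambda)=\frac{\Pi(\lambda)}{(\lambda-\lambda_k)\Pi'(\lambda_k)},\qquad k>k_0,
\eeq
and $\tilde H_k(\lambda_j)=\delta_{jk}$ for $j>k_0$.

Next we bound $\prod_{j>k_0,\,j\ne k}|1-\lambda_k^2/\lambda_j^2|$ from below. The factors with $\lambda_j>2\lambda_k$ are at least $e^{-\lambda_k/\lambda_j}$, so their product is at least $e^{-o(\lambda_k)}$. The number $\nu$ of remaining factors is $o(\lambda_k)$, since $\sum1/\lambda_j<\infty$. Each of them is at least $\ell|j-k|/(2\lambda_k)$, where $\ell=\inf(\lambda_{j+1}-\lambda_j)$. Their product is thus at least $[\ell\nu/(4e\lambda_k)]^\nu=e^{-o(\lambda_k)}$. On the real axis $\Theta\ge1$ and $\sinh(s)/s\ge1$. Hence $|\Pi'(\lambda_k)|\ge e^{-1.05\lambda_k-o(\lambda_k)}$, and Plancherel's theorem on the imaginary axis gives
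\beq
 \|H_k\|\le Ce^{1.1\lambda_k}.
\eeq

\subsection{Solving the equations}

Since $\sum e^{-0.1\lambda_k}<\infty$, we can choose $k_1\ge\max(k_0,1)$ so that the map $H\mapsto\sum_{k>k_1}R_k(H)H_k$ has Lipschitz constant at most $1/2$ on the ball $\|H\|\le r_1$. This map is odd, so it vanishes at zero.

Consider the $(k_1+1)$-dimensional space of functions whose transforms are spanned by $\lambda^i\Pi(\lambda)$, $0\le i\le k_1$. Let $H_*$ range over the sphere $\|H_*\|=r_1/2$ in this space. By the contraction principle, the equation
\beq
 H=H_*-\sum_{k>k_1}R_k(H)H_k
\eeq
has a unique solution in the ball. The solution is nonzero, is supported in $[1,1.1]$, and is an odd, continuous function of $H_*$. For $k>k_1$ it satisfies $\tilde H(\lambda_k)=-R_k(H)$. So $J_{n_k}(MH)=0$ for all $k>k_1$, by Eq.~(\ref{eq:Rk}).

The remaining numbers $J_{n_k}(MH)$, $1\le k\le k_1$, define an odd, continuous map from a $k_1$-dimensional sphere to $\mathbb R^{k_1}$. By the Borsuk--Ulam theorem, this map vanishes at some $H_*$. For that $H_*$, the function $\gamma=MH$ is nonzero. The density $p$ is therefore asymmetric, and it has $m_{n_k}=0$ for every $k$.

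\end{document}
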